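# Infinite Mallows Ranking Models: Loss of Regeneration and Infinite Cycles

Claude

*Autonomous unpublished manuscript*

## Abstract

The single parameter infinite Mallows permutation breaks into finite blocks, and Tang (2019) used their mean length to choose the size of a top-$t$ ranking model. We determine how far this property extends in two directions. For nonincreasing dispersions $\theta_j$ with infinite sum, the infinite generalized Mallows permutation splits infinitely often if and only if $\sum_j (e^{-\theta_j};e^{-\theta_j})_\infty=\infty$. It has infinite cycles if and only if $\sum_j\theta_j^2<\infty$. For $p$-shifted permutations with $kp_k\asymp\sum_{l\ge k}p_l>0$, a class containing all power laws, infinite cycles occur if and only if the symmetric random walk with jump sizes distributed as $p$ is transient. An infinite cycle rules out every decomposition into finite blocks, whether or not they are intervals.

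## 1. Introduction

A search engine or a recommender returns the first entries of a list that is, for practical purposes, endless. A model for such data is most useful when the list can be cut into finite pieces and each piece treated separately. This paper asks when such pieces exist.

The distribution of Mallows (1957) was recast by Fligner & Verducci (1986; 1988) as a sequence of independent choices. Meilă & Bao (2010) and Gnedin & Olshanski (2010) extended it to infinitely many items. Tang (2019) placed these infinite models in one family, the *$P$-shifted permutations*. Take independent random variables $X_1,X_2,\ldots$ in $\mathbb N_+=\{1,2,\ldots\}$, and set
$$\Pi(j):=\text{the } X_j\text{-th smallest element of } \mathbb N_+\setminus\{\Pi(1),\ldots,\Pi(j-1)\}. \tag{1.1}$$
If $\sum_j\mathbb P(X_j=1)=\infty$, then $\Pi$ is almost surely (a.s.) a bijection of $\mathbb N_+$. There are two principal cases:

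- the *Infinite Generalized Mallows* (IGM) permutation, where $\mathbb P(X_j>k)=e^{-k\theta_j}$ with $\theta_j>0$ and $\sum_j\theta_j=\infty$;
- the *$p$-shifted permutation* of Pitman & Tang (2019), where the $X_j$ have a common law $p$ with $p_1>0$.

The two cases meet in the single parameter model $\theta_j\equiv\theta$. There $\Pi$ is a concatenation of independent finite blocks (Basu & Bhatnagar, 2017; Pitman & Tang, 2019), with mean length
$$\ell(\theta):=\frac1{(e^{-\theta};e^{-\theta})_\infty}=\prod_{k\ge1}(1-e^{-k\theta})^{-1}. \tag{1.2}$$
Tang (2019, Section 2.3) calls this the *effective length*. His algorithm uses it to select a model size, and then fits dispersions that vary with the stage. In his simulations the dispersions decrease, so that the top of the list is the most reliable part.

This raises two questions. How fast can the dispersions decrease before the blocks disappear? Once they have disappeared, can finite sets other than intervals take their place? The smallest nonempty sets that $\Pi$ maps onto themselves are its cycles, so the second question is whether all cycles are finite.

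Pitman & Tang (2019) single out finiteness of cycles as the basic question about an infinite random permutation. They answer it for $p$-shifted permutations that regenerate infinitely often, and their argument does not apply otherwise. For the single parameter model on $n$ items, Gladkich & Peled (2018) proved that the cycle of a given point has mean length of order $\min\{(1-e^{-\theta})^{-2},n\}$. We use their diagonal exposure of the permutation throughout. We know of no earlier criterion for infinite cycles in either of the two families above.

Our results are as follows.

- For IGM permutations with nonincreasing dispersions, we give a necessary and sufficient condition for regeneration, jointly for any number of samples.
- For the same class, we give a necessary and sufficient condition for infinite cycles, and bound from both sides the probability that a cycle reaches beyond a given depth.
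- For $p$-shifted permutations with $kp_k\asymp\sum_{l\ge k}p_l>0$, we give a necessary and sufficient condition for infinite cycles. Here the geometric law's lack of memory is unavailable, and a different argument is needed.

See also He et al. (2023) and Zhong (2023) for cycles in finite Mallows models, and Biskup & Richthammer (2015) for one-dimensional Gibbs permutations. For the interchange process on $\mathbb Z^d$, infinite cycles are expected exactly in the dimensions where the random walk is transient (Tóth, 1993). Elboim & Sly (2022) proved their existence for $d\ge5$.

## 2. Infinite Ranking Models: Components, Cycles and Paths

In this section we fix the vocabulary and describe how $\Pi$ is revealed. We write $[n]=\{1,\ldots,n\}$, and $f\asymp g$ if $f/g$ lies between two positive constants.

### 2.1. Components and Cycles

For a ranking $\pi$ with central ranking $\pi_0$, the permutation in (1.1) is $\Pi=\pi_0\circ\pi^{-1}$. Thus $\Pi(j)$ is the central rank of the item placed $j$-th.

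An integer $n$ is a *splitting time* if $\Pi([n])=[n]$. By (1.1), this is equivalent to
$$X_i\le n-i+1\quad\text{for all } i\le n. \tag{2.1}$$
The splitting times cut $\mathbb N_+$ into *components*. If several sampled rankings all split at $n$, they agree on the set of the first $n$ items, and these items can be ranked separately from the rest.

Let $M_s\in\mathbb N_+\cup\{\infty\}$ be the supremum of the cycle $\{\Pi^k(s):k\in\mathbb Z\}$. The cycle is infinite exactly when $M_s=\infty$. Every set that contains $s$ and is mapped onto itself contains this cycle. In particular, the length $L$ of the first component satisfies $L\ge M_1$.

### 2.2. Diagonal Exposure

The following construction is that of Gladkich & Peled (2018), adapted to general laws of the $X_j$.

Let $G_t$ be the directed graph on $[t]$ with an arc $i\to\Pi(i)$ whenever $i\le t$ and $\Pi(i)\le t$. The $\sigma$-fields $\mathcal F_t:=\sigma(G_t)$ are increasing. The graph $G_t$ consists of cycles and of $\kappa_t$ directed *paths*, where an isolated vertex counts as a path. The first vertex of a path is its *tail* and the last is its *head*. So the heads are the $i\le t$ with $\Pi(i)>t$, and the tails are the elements of $[t]\setminus\Pi([t])$.

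At *step* $t+1$ we pass from $G_t$ to $G_{t+1}$. We say that a head $i$ *lands* if $\Pi(i)=t+1$, and that a tail $v$ is *picked* if $\Pi(t+1)=v$. If both happen, there is a *link* from the path of $i$ to the path of $v$.

Two paths merge only through a link, and a path becomes a cycle exactly when it is linked to itself. The path containing a given vertex keeps its head until that head lands, and keeps its tail until that tail is picked.

For $i\le t$, put
$$a_t(i):=\big|[t]\setminus\Pi([i-1])\big|=t-i+1+\#\{\text{heads } i'<i\}. \tag{2.2}$$
Then $i$ is a head of $G_t$ if and only if $X_i>a_t(i)$. Directly from the definition,
$$\max\{\kappa_t,\,t-i+1\}\le a_t(i)\le t,\qquad a_{t+1}(i)-a_t(i)\in\{0,1\}. \tag{2.3}$$
Let $r_i(k):=\mathbb P(X_i=k)/\mathbb P(X_i\ge k)$.

**Proposition 2.1.** *Given $\mathcal F_t$, the variables $X_i$ for heads $i$ and $X_j$ for $j>t$ are independent. The former are conditioned to exceed $a_t(i)$, and the latter keep their original laws. At step $t+1$, the head $i$ lands with conditional probability*
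$$r_i(a_t(i)+1)\prod_{\text{heads } i'<i}\big(1-r_{i'}(a_t(i')+1)\big). \tag{2.4}$$
*Independently of which head lands, if any, the $k$-th smallest tail is picked with probability $\mathbb P(X_{t+1}=k)$.*

*Proof.* Fix a possible value $G$ of $G_t$, and go through $i=1,\ldots,t$ in order. The set $[t]\setminus\Pi([i-1])$ is determined by the arcs of $G$ that start in $[i-1]$. So the event $\{G_t=G\}$ prescribes $X_i$ when $i$ is not a head, and requires only $X_i>a_t(i)$ when $i$ is a head. This is a product event, which gives the first claim.

By (1.1), the head that lands is the smallest head with $X_i=a_t(i)+1$, if there is one. The $k$-th smallest tail is picked exactly when $X_{t+1}=k$. ∎

Once we know $G_{s-1}$ and which head, if any, lands at step $s$, exactly one value of $X_s$ puts $s$ on a cycle of $G_s$. Hence
$$\mathbb P(M_s=s)\le\max_k\mathbb P(X_s=k). \tag{2.5}$$

Let $\varepsilon_T$ be the supremum, over $\mathcal F_T$-measurable $x,y\in[T]$ (possibly equal), of the probability that the path of $x$ is linked to the path of $y$ at some step after $T$.

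**Proposition 2.2.** *For all $T,k\ge1$, we have $\mathbb P(M_T<\infty)\le\mathbb P(M_T=T)+\varepsilon_T$, and*
$$\mathbb P(\Pi\text{ has at least } k\text{ infinite cycles})\ge\mathbb P(\kappa_T\ge k)-k^2\varepsilon_T.$$

*Proof.* For the first bound, take $x=y=T$. For the second, take the $k$ smallest heads of $G_T$ on the event $\{\kappa_T\ge k\}$. If none of the $k^2$ ordered pairs is ever linked, these vertices lie on distinct paths of $G_t$ for all $t\ge T$. Every finite piece of an orbit is contained in some $G_t$, so they lie on distinct infinite cycles. ∎

## 3. Thresholds for Regeneration and Infinite Cycles

In this section we state and prove the three criteria.

### 3.1. Main Theorems

The first result says that the effective lengths (1.2) of the individual stages decide whether regeneration survives.

**Theorem 3.1 (Regeneration of the IGM model).** *Let $\theta_1\ge\theta_2\ge\cdots>0$ with $\sum_j\theta_j=\infty$, and take $N\ge1$ independent IGM permutations with these dispersions.*

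1. *If $\sum_j\ell(\theta_j)^{-N}=\infty$, they a.s. have infinitely many common splitting times.*
2. *If $\sum_j\ell(\theta_j)^{-N}<\infty$, they a.s. have finitely many, and with positive probability they have none.*

For $N=1$, the second case gives $\mathbb P(L=\infty)>0$, so the mean length of the first component is infinite. Cycles remain finite under a much faster decay.

**Theorem 3.2 (Cycles of the IGM model).** *Let $\Pi$ be an IGM permutation with $\theta_1\ge\theta_2\ge\cdots>0$ and $\sum_j\theta_j=\infty$.*

1. *If $\sum_j\theta_j^2=\infty$, then a.s. all cycles of $\Pi$ are finite.*
2. *If $\sum_j\theta_j^2<\infty$, then a.s. $\Pi$ has infinitely many infinite cycles, and $\mathbb P(M_s=\infty)\to1$ as $s\to\infty$.*

*In both cases there are $c,C>0$, depending only on $\theta_1$, such that for all $n\ge s\ge1$,*
$$c\exp\Big(-C\sum_{j\le n}\theta_j^2\Big)\le\mathbb P(M_s>n)\le\exp\Big(-c\sum_{s<j\le n}\theta_j^2\Big). \tag{3.1}$$

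Infinite cycles can also occur when all stages have the same law. Let $X$ have law $p$, and put
$$V(n):=\mathbb E[\min(X,n)^2].$$
We assume that
$$p_k>0\quad\text{and}\quad k\,p_k\asymp\mathbb P(X\ge k)\qquad\text{for } k\ge1. \tag{3.2}$$
This holds for every positive $p$ that is regularly varying with index less than $-1$.

**Theorem 3.3 (Cycles of $p$-shifted permutations).** *Let $\Pi$ be a $p$-shifted permutation with $p$ satisfying (3.2).*

1. *If $\sum_n1/V(n)=\infty$, then a.s. all cycles of $\Pi$ are finite.*
2. *If $\sum_n1/V(n)<\infty$, then a.s. $\Pi$ has infinitely many infinite cycles, and $\mathbb P(M_s=\infty)\to1$ as $s\to\infty$.*

*The second case holds if and only if the random walk on $\mathbb Z$ with symmetric steps $\pm X$ is transient.*

Theorem 3.1 is the most elementary of the three. Condition (2.1) is a covering condition of the kind studied for rumor processes by Junior et al. (2011), and we treat it by a standard last exit decomposition. The proof of Theorem 3.2 extends to varying dispersions the idea of Gladkich & Peled (2018) that a path closes at a rate of order $\theta^2$. The series in Theorem 3.3 appears in Shepp's (1962) recurrence test for symmetric unimodal walks.

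Some questions remain open. In Theorem 3.2 we have $\mathbb E[\min(X_j,j)^2]\asymp\min(j,1/\theta_j)^2$. So both criteria for infinite cycles can be written as
$$\sum_j\frac1{\mathbb E[\min(X_j,j)^2]}<\infty. \tag{3.3}$$
We do not know whether (3.3) is the right condition for every $p$-shifted permutation with nonincreasing $p$. It is not the right condition for all $P$-shifted permutations, as Section 4.3 shows.

### 3.2. Proof of Theorem 3.1

By (2.1), $n$ is a common splitting time with probability $u_n^N$, where
$$u_n:=\prod_{k=1}^n\big(1-e^{-k\theta_{n-k+1}}\big)\ge\frac1{\ell(\theta_n)}.$$
Let $E_m$ be the event that there is no $n>m$ for which, in all $N$ samples, $X_i\le n-i+1$ for every $m<i\le n$. Put $e_m:=\mathbb P(E_m)$ and $u_0:=1$. The event $E_m$ is independent of the first $m$ stages. Decomposing at the last common splitting time, with $m=0$ if there is none, gives
$$\mathbb P(\text{finitely many common splitting times})=\sum_{m\ge0}u_m^Ne_m. \tag{3.4}$$

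As a condition on the variables $(X_{m+k})_{k\ge1}$ of the samples, $E_m$ is increasing and is the same for every $m$. The $X_j$ are stochastically increasing in $j$, so $e_m$ is nondecreasing.

**Divergent case:** Here $\sum_mu_m^N=\infty$. Since (3.4) is at most $1$ and $e_m$ is nondecreasing, every $e_m$ vanishes. So (3.4) equals $0$.

**Convergent case:** We first show that $\sum_nu_n^N<\infty$. Replacing $\theta_j$ by $\max(\theta_j,j^{-1/2})$ can only increase $u_n$. It keeps the series $\sum_j\ell(\theta_j)^{-N}$ convergent, because $1/\ell(\theta)\le(1-e^{-1})^{\lfloor1/\theta\rfloor}$. So for this purpose we may assume $\theta_j\ge j^{-1/2}$.

Let $m=\lceil n/2\rceil$. Then $\sum_{k>m}e^{-k\theta_m}\le\sqrt m\,e^{-\sqrt m}<1/2$, and therefore
$$u_n\le\prod_{k\le m}(1-e^{-k\theta_m})\le\frac2{\ell(\theta_m)}.$$
Thus $\sum_nu_n^N<\infty$. By the Borel–Cantelli lemma, there are a.s. finitely many common splitting times.

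By (3.4), $e_m>0$ for some $m\ge1$. With positive probability, $E_m$ occurs and the first sample has $X_1>m$. On this event there is no common splitting time. ∎

### 3.3. Proof of Theorem 3.2

Constants in this proof depend only on $\theta_1$. Put $\delta:=e^{-\theta_1}$ and $\gamma_j:=1-e^{-\theta_j}$, so that $\delta\theta_j\le\gamma_j\le\theta_j$. Let $S_t$ and $\mu_t$ be the sum and the maximum of $\theta_i$ over the heads of $G_t$, both zero if there is no head.

Here $r_i\equiv\gamma_i$, and monotonicity gives $\kappa_t\theta_{t+1}\le S_t$. So by Proposition 2.1, for any ordered pair of paths of $G_t$, possibly equal,
$$\gamma_{t+1}^2e^{-2S_t}\le\mathbb P(\text{link at step } t+1\mid\mathcal F_t)\le\min(\gamma_1,\mu_t)\,\gamma_{t+1}. \tag{3.5}$$

We need to control $S_t$ and $\mu_t$ given that the cycle of $s$ has not closed. Let $\eta_t:=\mathbb P(M_s>t)$, which equals $1$ for $t<s$. By (2.5), $\eta_s\ge\delta$. For $j>s$, (3.5) and convexity give
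$$\eta_j/\eta_{j-1}\ge1-\gamma_1\gamma_j=\delta+(1-\delta)e^{-\theta_j}\ge e^{-(1-\delta)\theta_j}.$$
Hence $\eta_t\ge\delta\,e^{-(1-\delta)\theta_i(t-i+1)}\eta_{i-1}$ for $1\le i\le t$.

A head $i$ of $G_t$ satisfies $X_i>t-i+1$, and $X_i$ is independent of $\{M_s>i-1\}$. It follows that for $\mathbb Q=\mathbb P(\,\cdot\mid M_s>t)$,
$$\mathbb Q(i\text{ is a head of } G_t)\le\frac{\eta_{i-1}}{\eta_t}\,e^{-\theta_i(t-i+1)}\le\delta^{-1}e^{-\delta\theta_i(t-i+1)}.$$
The final bound also holds for $\mathbb Q=\mathbb P$.

For either choice of $\mathbb Q$, monotonicity and comparison with $\int_0^\infty e^{-x}dx$ give
$$\mathbb E_{\mathbb Q}S_t\le\delta^{-2}\sum_{i\le t}\delta\theta_i\,e^{-\delta(\theta_i+\cdots+\theta_t)}\le\delta^{-2}. \tag{3.6}$$
Moreover, $\mu_t\le\theta_{\lceil t/2\rceil}+t^{-2/3}$ unless some $i\le t/2$ with $\theta_i>t^{-2/3}$ is a head. So
$$\mathbb E_{\mathbb Q}\mu_t\le\theta_{\lceil t/2\rceil}+t^{-2/3}+\theta_1\delta^{-1}t\,e^{-\delta t^{1/3}/2}\le\theta_{\lceil t/2\rceil}+Ct^{-2/3}. \tag{3.7}$$

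Insert (3.6) and (3.7) into (3.5), using Jensen's inequality for the lower bound. For $t\ge s$, the probability $\lambda_t:=\mathbb P(M_s=t+1\mid M_s>t)$ satisfies
$$c\,\theta_{t+1}^2\le\lambda_t\le\min\big\{\gamma_1,\ C(\theta_{\lceil t/2\rceil}^2+t^{-4/3})\big\}.$$
Since $\eta_n=\eta_s\prod_{t=s}^{n-1}(1-\lambda_t)$ and $\gamma_1<1$, this proves (3.1).

**Divergent case:** Letting $n\to\infty$ in (3.1) shows that $M_s<\infty$ a.s. for every $s$.

**Convergent case:** By (3.5), and (3.7) with $\mathbb Q=\mathbb P$,
$$\varepsilon_T\le C\sum_{t\ge T}\big(\theta_{\lceil t/2\rceil}^2+t^{-4/3}\big)\longrightarrow0.$$

Suppose that $X_i>2k$ for all $T-k<i\le T$. Then $\kappa_T\ge k$, since otherwise (2.2) would give $a_T(i)<2k$ for these $k$ indices and make all of them heads. As $\theta_j\to0$, it follows that $\kappa_T\to\infty$ in probability. Finally, $\mathbb P(M_T=T)\le\theta_T\to0$ by (2.5). Proposition 2.2 completes the proof. ∎

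### 3.4. Proof of Theorem 3.3

The idea is that when a head lands, its path is about equally likely to be linked to each of the paths present, including itself. A link to another path supplies a new head, and no further landing occurs until that head lands. We compare the probability of closing with the total time supplied by these new heads.

Constants in this proof depend only on $p$. Write $r=r_i$ and $\bar F(k):=\mathbb P(X>k)=\prod_{l\le k}(1-r(l))$. By (3.2), $\sup_k r(k)<1$ and
$$r(k)\asymp-\log(1-r(k))\asymp1/k.$$
So $p_k\asymp\bar F(k)/k$, and there are $\beta\in(0,1)$ and $\beta'>0$ such that
$$c\,(k/l)^{\beta'}\le\bar F(l)/\bar F(k)\le C\,(k/l)^{\beta}\qquad\text{for } 1\le k\le l. \tag{3.8}$$

There are $\kappa_t$ heads, and each has $a_t(i)\ge\kappa_t$. So the product of $1-r(a_t(i)+1)$ over all heads is bounded below, and Proposition 2.1 gives
$$\mathbb P(\text{no head lands at step } t+1\mid\mathcal F_t)\ge c, \tag{3.9}$$
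$$\mathbb P(\text{the head } i\text{ lands at step } t+1\mid\mathcal F_t)\asymp1/a_t(i). \tag{3.10}$$

We need two estimates, which are proved at the end of this subsection. Put $D:=\lceil2/p_1\rceil$.

**Proposition 3.4.** *Let $i$ and $j$ be heads of $G_t$, possibly equal. Let $A_{ij}$ be the event that $i$ lands at a step in $(t,t+D\kappa_t]$ and that this creates a link to the path containing $j$. Put*
$$A'_{ii}:=A_{ii},\qquad A'_{ij}:=A_{ij}\cap\{X_j>(D+2)a_t(j)\}\quad\text{for } j\ne i.$$
*Then*
$$\frac c{a_t(i)}\le\mathbb P(A'_{ij}\mid\mathcal F_t)\le\mathbb P(A_{ij}\mid\mathcal F_t)\le\frac C{a_t(i)}.$$

For an integer $T\ge4$, let $w(k):=\mathbb E[\min(X,T)\mid X>k]$, and define
$$U_t:=\sum_{\text{heads } j\text{ of } G_t}a_t(j),\qquad W_t:=\sum_{\text{heads } j\text{ of } G_t}w(a_t(j)).$$
The function $w$ is nondecreasing and $w\bar F$ is nonincreasing. So (3.8) gives
$$w((D+1)k)\le Cw(k). \tag{3.11}$$

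**Proposition 3.5.** *There are $c_0,C>0$ such that for all $T\ge4$,*
$$\mathbb P\Big(\min_{T\le t\le2T}U_t<c_0V(T)\Big)\le\frac{CT}{V(T)},\qquad\mathbb E\max_{t\le3T}W_t\le C\,(V(T)+T).$$

Fix $T\ge4$ and an $\mathcal F_T$-measurable vertex $x\in[T]$. We follow the path of $x$ through a sequence of *windows* $(\tau_k,\tau_{k+1}]$. Set $\tau_0:=T$. If $x$ lies on a cycle of $G_{\tau_k}$, the sequence ends. Otherwise, let $i_k$ be the head of its path, and put
$$\tau_{k+1}:=\min\{\Pi(i_k),\ \tau_k+D\kappa_{\tau_k}\},\qquad z_k:=1/a_{\tau_k}(i_k).$$

The $\tau_k$ are stopping times, so Propositions 2.1 and 3.4 apply at $t=\tau_k$. We have $\tau_k<\tau_{k+1}\le(D+1)\tau_k$. After time $T$, the head of the path of $x$ lands only at ends of windows.

**Convergent case:** Sums over $k$ in this part run over the windows with $\tau_k<2T$.

Suppose that $A'_{i_kj}$ occurs in window $k$. If $j=i_k$, the path closes at step $\tau_{k+1}$. If $j\ne i_k$, then by (2.3), $j$ becomes the head of the path of $x$ at step $\tau_{k+1}$, and it does not land during the next $a_{\tau_k}(j)$ steps. In particular, at most one of these events occurs in each window.

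To each occurrence attach the interval $(\tau_{k+1},\tau_{k+1}+a_{\tau_k}(j)]$. This interval begins just after a landing of the head of the path of $x$, and contains no further such landing. So the attached intervals are disjoint. They all lie in $[1,(2D+4)T]$. Taking the expectation of their total length and using the lower bound of Proposition 3.4, we get
$$\mathbb E\sum_kz_kU_{\tau_k}\le CT. \tag{3.12}$$

Let $y\in[T]$ be $\mathcal F_T$-measurable. A link from the path of $x$ to the path of $y$ in window $k$ implies $A_{i_kj}$, where $j$ is the head of the path of $y$ in $G_{\tau_k}$. By Propositions 3.4 and 3.5 and by (3.12), such a link occurs at a step in $(T,2T]$ with probability at most
$$\mathbb P\Big(\min_{T\le t\le2T}U_t<c_0V(T)\Big)+C\,\mathbb E\sum_kz_k1_{\{U_{\tau_k}\ge c_0V(T)\}}\le\frac{CT}{V(T)}.$$
Apply this with $T,2T,4T,\ldots$ in place of $T$. Since $V$ is nondecreasing,
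$$\varepsilon_T\le C\sum_{n>T/2}\frac1{V(n)}\longrightarrow0.$$

The sequence $1/V(n)$ is nonincreasing and summable, so $V(T)/T\to\infty$. Since $U_T\le T\kappa_T$, Proposition 3.5 shows that $\kappa_T\to\infty$ in probability.

Finally, $M_T=T$ requires either $X_T=\kappa_{T-1}+1$ or a link from some path to itself at step $T$. The picking probabilities of the tails sum to at most $1$. So (3.10) and (2.3) give
$$\mathbb P(M_T=T)\le C\,\mathbb E\frac1{\kappa_{T-1}+1}\longrightarrow0.$$
Proposition 2.2 now proves part 2.

**Divergent case:** Suppose that $\eta:=\mathbb P(M_s=\infty)>0$ for some $s$. We show that $\sum_n1/V(n)<\infty$. Take $x=s$, and let $T\ge\max(s,4)$ be a power of $2$. Sums over $k$ now run over the windows with $\tau_k<3T$.

The path of $s$ closes at most once. So Proposition 3.4 with $j=i$ gives
$$c\,\mathbb E\sum_kz_k\le\Delta_T:=\mathbb P\big(T<M_s\le3(D+1)T\big). \tag{3.13}$$
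Each integer belongs to a bounded number of the intervals $(T,3(D+1)T]$. Hence $\sum_T\Delta_T<\infty$, the sum being over powers of $2$.

Let $Y_k:=\min(X_{i_{k+1}},T)$ if $i_k$ lands at step $\tau_{k+1}$ without closing the path, and $Y_k:=0$ otherwise. We claim that
$$\mathbb E[Y_k\mid\mathcal F_{\tau_k}]\le Cz_kW_{\tau_k}. \tag{3.14}$$
When such a landing occurs, Proposition 2.1 gives $\mathbb E[Y_k\mid\mathcal F_{\tau_{k+1}}]=w(a_{\tau_{k+1}}(j))$ with $j=i_{k+1}$. Write $\kappa=\kappa_{\tau_k}$. There are two possibilities for $j$.

- If $j\le\tau_k$, then $j$ is a head of $G_{\tau_k}$, the event $A_{i_kj}$ occurs, and $a_{\tau_{k+1}}(j)\le(D+1)a_{\tau_k}(j)$. By Proposition 3.4 and (3.11), these $j$ contribute at most $Cz_kW_{\tau_k}$ in total.
- If $j>\tau_k$, then $a_{\tau_{k+1}}(j)\le(D+1)\kappa$ by (2.2). By (3.10), $i_k$ lands in the window with probability at most $C\kappa z_k$. These $j$ contribute at most $Cz_k\kappa\,w(\kappa)\le Cz_kW_{\tau_k}$.

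This proves (3.14).

For a constant $K$, let $H_T$ be the event that the head of the path of $s$ lands at some step in $(T,2T]$, that $M_s>3T$, and that $\max_{t\le3T}W_t\le K(V(T)+T)$. By (3.10) and (2.3), a head lands at each step in $(T,2T]$ with conditional probability at least $c/T$. Together with Proposition 3.5 and Markov's inequality, this gives
$$\mathbb P(H_T)\ge c\eta-\Delta_T-C/K.$$
Fix $K$ so that the right side is at least $c\eta/2$ for all large $T$.

On $H_T$, let $\rho_1<\cdots<\rho_m$ be the steps in $(T,3T]$ at which the head of the path of $s$ lands, and let $\rho_{m+1}>3T$ be the next such step. The head $j\le\rho_l$ acquired at step $\rho_l$ is still a head at time $\rho_{l+1}-1$. So $X_j>\rho_{l+1}-\rho_l$ by (2.3). As $\rho_1\le2T$, it follows that $\sum_kY_k\ge T$ on $H_T$.

By (3.14) and (3.13),
$$T\,\mathbb P(H_T)\le\mathbb E\sum_kY_k1_{\{W_{\tau_k}\le K(V(T)+T)\}}\le CK\,(V(T)+T)\,\Delta_T.$$
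So $T/(V(T)+T)$ is summable over powers of $2$, and hence so is $T/V(T)$. By Cauchy condensation, $\sum_n1/V(n)<\infty$. This proves part 1.

**The random walk:** The walk with steps $\pm X$ is irreducible. It is transient if and only if
$$\int_0^1\frac{d\xi}{\mathbb E[1-\cos(\xi X)]}<\infty$$
(Spitzer, 1976, Section 8). For real $n\ge1$,
$$c\,n^{-2}\,\mathbb E[X^2;X\le2n]\le\mathbb E[1-\cos(X/n)]\le2n^{-2}V(n).$$
By (3.2), $\mathbb P(n<X\le2n)\ge c\,\mathbb P(X>n)$, so the left side is at least $c\,n^{-2}V(n)$. The substitution $\xi=1/n$ shows that transience is equivalent to $\sum_n1/V(n)<\infty$. ∎

It remains to prove the two propositions.

*Proof of Proposition 3.4.* All probabilities are conditional on $\mathcal F_t$. Write $\kappa=\kappa_t$, $a=a_t(i)$ and $I=(t,t+D\kappa]$.

**Lower bound:** Let $v$ be the tail of the path of $j$ in $G_t$, and let $\rho$ be the step at which $v$ is picked. The rank of $v$ among the unused values starts at $\kappa$ or less. At a stage $u>t$, this rank drops by one if $X_u$ is below it, and is unchanged if $X_u$ is above it. If $X_u$ equals the rank, then $v$ is picked.

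So $\rho$ is a function of $(X_u)_{u>t}$, and it comes no later than the $\kappa$-th stage $u>t$ with $X_u=1$. By Markov's inequality, $\mathbb P(\rho\in I)\ge1/2$.

Let $B:=\{X_j>(D+2)a_t(j)\}$ if $j\ne i$, and let $B$ be the sure event if $j=i$. For each fixed $u\in I$, we claim that
$$\mathbb P\big(u\notin\Pi([i-1]),\ B\big)\ge c. \tag{3.15}$$
For $j=i$, this follows from (3.9) at step $u$. For $j\ne i$, we multiply three bounds:

- By (2.3), $j$ is still a head at time $u-1$ if $X_j>(D+1)a_t(j)$. This has probability at least $c$ by (3.8).
- Given $\mathcal F_{u-1}$, no head lands at step $u$ with probability at least $c$, by (3.9).
- Given $\mathcal F_u$, with $j$ still a head, $B$ has probability at least $\bar F((D+2)a_t(j))/\bar F(a_t(j))\ge c$.

The event in (3.15) does not involve $X_i$. On this event, $\Pi(i)=u$ if and only if $X_i=a_u(i)$. The number $a_u(i)$ is determined by $X_1,\ldots,X_{i-1}$, and on this event it lies in $(a,(D+1)a]$. For $l$ in that range, $p_l/\bar F(a)\ge c/a$. Therefore
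$$\mathbb P(\Pi(i)=u,\ B)\ge c/a\qquad\text{for every } u\in I.$$
Since $\rho$ is independent of $X_1,\ldots,X_t$, we get $\mathbb P(\Pi(i)=\rho\in I,\ B)\ge c/(2a)$. This event is contained in $A'_{ij}$.

**Upper bound:** Call $u\in I$ a *pick* if the current tail of the path containing $j$ is picked at step $u$, and let $R$ be the number of picks. Given $\mathcal F_{u-1}$, the head $i$ lands at step $u$ with probability at most $C/a$, independently of whether $u$ is a pick. So $\mathbb P(A_{ij})\le(C/a)\,\mathbb ER$, and it suffices to prove $\mathbb ER\le C$.

A head $i'$ of $G_t$ remains a head throughout $I$ if $X_{i'}>(D+1)a_t(i')$. These events are independent, and by (3.8) each has probability at least some constant $c_1>0$. Put $d:=\lfloor c_1\kappa/4\rfloor$. If $d=0$, then $R\le D\kappa\le C$, so assume $d\ge1$. By the Chernoff bound, $\kappa_{u-1}\ge2d$ for all $u\in I$, except with probability at most $e^{-c_1\kappa/8}$.

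Call a pick $u$ *good* if $\kappa_{u-1}\ge2d$, no head lands at step $u$, and the vertex $u$ is not picked during the next $d$ steps.

Condition on $\mathcal F_{u-1}$ with $\kappa_{u-1}\ge2d$, and on $u$ being a pick. By (3.9), no head lands at step $u$ with probability at least $c$. In that case $u$ is the new tail of the path of $j$, and its rank is $\kappa_u=\kappa_{u-1}\ge2d$. Until it is picked, its rank exceeds $d$ before each of the next $d$ steps. Since $1-p_l\ge1-r(l)\ge e^{-C/d}$ for $l>d$, it survives these steps with probability at least $e^{-C}$. Thus the pick is good with probability at least $c$.

Good picks are more than $d$ steps apart, so there are at most $1+D\kappa/d\le C$ of them. Hence
$$\mathbb ER\le C+D\kappa\,e^{-c_1\kappa/8}\le C.\qquad∎$$

*Proof of Proposition 3.5.* Let $h$ range over $1,2,4,\ldots$, and call the intervals $((l-1)h,lh]$, $l\ge1$, the *$h$-blocks*. We have
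$$V(T)=\sum_{k\le T}(2k-1)\,\mathbb P(X\ge k)\asymp\sum_{h\le T}h^2\bar F(h).$$
By (3.8), the order of the last sum is unchanged if the cutoff or the argument of $\bar F$ is multiplied by a constant.

Let $B_1,\ldots,B_m$ be binomial variables with mean $\nu$. Since $\mathbb Ee^{\pm B_l}\le\exp((e^{\pm1}-1)\nu)$, Jensen's inequality gives
$$\mathbb E\max_lB_l\le2\nu+\log m,\qquad\mathbb E\max_l(\nu/2-B_l)_+\le\log(1+m). \tag{3.16}$$

**Lower bound on $U_t$:** Call $t-j+1$ the *age* of $j\le t$. If the age is at least $\kappa_t$ and $X_j$ exceeds twice the age, then $j$ is a head by (2.2), and $a_t(j)$ is at least its age. The ages below $\kappa_t$ sum to at most $\kappa_t^2\le U_t$. Therefore
$$2U_t\ge\sum_{j\le t}(t-j+1)\,1_{\{X_j>2(t-j+1)\}}.$$

Let $T\le t\le2T$ and $h\le T/4$. The indices with age in $[2h,4h)$ contain an $h$-block inside $[2T]$. The number of $j$ in an $h$-block with $X_j>8h$ is binomial with mean $\nu_h:=h\bar F(8h)$. Let $Z_h\ge0$ be the largest shortfall of this number below $\nu_h/2$, over all $h$-blocks inside $[2T]$.

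The age ranges for different $h$ are disjoint. So for a suitable $c_0>0$,
$$\min_{T\le t\le2T}U_t\ge\sum_{h\le T/4}h\,(\nu_h/2-Z_h)\ge2c_0V(T)-\sum_{h\le T/4}hZ_h.$$
By (3.16), the last sum has mean at most $\sum_{h\le T/4}h\log(1+2T/h)\le CT$. Markov's inequality gives the first claim.

**Upper bound on $W_t$:** Let $t\le3T$. By (2.3), a head $j$ with $a_t(j)\in[h,2h)$ has $h\le3T$, age less than $2h$, and $X_j>h$. Such heads lie in at most three $h$-blocks, and at most $6T/h$ of the $h$-blocks meet $[3T]$. By (3.16),
$$\mathbb E\max_{t\le3T}W_t\le C\sum_{h\le3T}w(2h)\big(h\bar F(h)+\log(6T/h)\big).$$

For the first term, (3.8) gives
$$\sum_{h\le3T}h\bar F(h)\,w(2h)\le C\sum_{h\le3T}h\,\mathbb E[\min(X,T);X>2h]\le CV(T).$$
For the second term, (3.8) gives
$$w(k)=\sum_{l=0}^{T-1}\mathbb P(X>l\mid X>k)\le CT\,(k/T)^\beta.$$
Hence $\sum_{h\le3T}w(2h)\log(6T/h)\le CT$. ∎

## 4. Examples

In this section we apply the theorems to explicit families. Table 1 summarizes the outcome.

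**Table 1.** Almost sure behavior of a single permutation. The parameters $b$ and $\alpha$ are positive.

| Model | Infinitely many splitting times | All cycles finite |
|---|---|---|
| IGM, $\theta_j=b/\log(j+1)$ | iff $b\ge\pi^2/6$ | always |
| IGM, $\theta_j=j^{-\alpha}$ with $\alpha\le1$ | never | iff $\alpha\le1/2$ |
| $p_k\propto k^{-1-\alpha}$ | iff $\alpha\ge1$ | iff $\alpha\ge1$ |
| $\mathbb P(X>k)=b/(k+b)$ | iff $b\le1$ | always |
| $p_k\propto k^{-2}\log^{b}(k+1)$ | never | iff $b\le1$ |

### 4.1. Decreasing Dispersions

The transformation formula for Dedekind's eta function gives the classical estimate
$$\ell(\theta)\sim\sqrt{\frac{\theta}{2\pi}}\,\exp\Big(\frac{\pi^2}{6\theta}\Big)\qquad\text{as }\theta\to0.$$
For $\theta_j=b/\log(j+1)$, it follows that $\ell(\theta_j)^{-N}\asymp(\log j)^{N/2}j^{-N\pi^2/(6b)}$ for $j\ge2$. So $N$ samples split together infinitely often if and only if $b\ge N\pi^2/6$. The constant $\pi^2/6$ also governs the indecomposability of a finite permutation with a prescribed number of inversions (Acan & Pittel, 2013).

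Every polynomial decay $\theta_j=j^{-\alpha}$ with $0<\alpha\le1$ destroys regeneration. At $\alpha=1/2$ all cycles are still finite, but (3.1) places $\mathbb P(M_1>n)$ between two negative powers of $n$ for large $n$.

### 4.2. Heavy Tails

A $p$-shifted permutation splits infinitely often if and only if $\sum_n\prod_{k\le n}\mathbb P(X\le k)=\infty$ (Pitman & Tang, 2019). This gives the middle column in the last three rows of Table 1.

The right column follows from Theorem 3.3. In the third row, $V(n)\asymp n^{2-\alpha}$ for $\alpha<1$ and $V(n)=O(n)$ for $\alpha\ge1$. In the last two rows, $V(n)\asymp n$ and $V(n)\asymp n\log^b(n+1)$, respectively.

Thus both families of models have three regimes: finite components, an infinite component made of finite cycles, and infinite cycles.

### 4.3. Nonmonotone Dispersions

Monotonicity cannot be dropped from Theorem 3.1 or Theorem 3.2. Let $\theta_j=1$ if $j$ is a power of $2$, and $\theta_j=j^{-2/3}$ otherwise. The series in both theorems diverge.

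The bound $\mu_t\theta_{t+1}$ on the conditional probability of a given link does not use monotonicity. Neither does the bound $e^{-\theta_i(t-i+1)}$ on the probability that $i$ is a head of $G_t$. Arguing as for (3.7), we get
$$\mathbb E\mu_t\le Ct^{-2/3}+\sum_{m:\,2^m\le t}e^{-(t-2^m)}.$$
Hence $\sum_t\theta_{t+1}\mathbb E\mu_t<\infty$, and $\varepsilon_T\to0$.

By (2.5) and Proposition 2.2, $\mathbb P(M_T<\infty)\to0$ along integers that are not powers of $2$. So $\Pi$ a.s. has an infinite cycle, and therefore only finitely many splitting times.

## 5. Conclusion

The effective length of Tang (2019) rests on cutting an infinite ranking into finite complete permutations. For nonincreasing dispersions, cutting into intervals is possible exactly when the reciprocals of the stagewise effective lengths have infinite sum. Allowing arbitrary finite sets moves the boundary from decay of order $1/\log j$ to decay of order $1/\sqrt j$. It cannot be moved further, because square summable dispersions produce infinite cycles.

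For $p$-shifted permutations satisfying (3.2), the boundary for finite cycles is the recurrence threshold of the associated symmetric random walk. A criterion covering all $P$-shifted permutations remains open.

## References

Acan, H. and Pittel, B. On the connected components of a random permutation graph with a given number of edges. *J. Combin. Theory Ser. A*, 120, 2013.

Basu, R. and Bhatnagar, N. Limit theorems for longest monotone subsequences in random Mallows permutations. *Ann. Inst. Henri Poincaré Probab. Stat.*, 53, 2017.

Biskup, M. and Richthammer, T. Gibbs measures on permutations over one-dimensional discrete point sets. *Ann. Appl. Probab.*, 25, 2015.

Elboim, D. and Sly, A. Infinite cycles in the interchange process in five dimensions. arXiv:2211.17023, 2022.

Fligner, M. A. and Verducci, J. S. Distance based ranking models. *J. Roy. Statist. Soc. Ser. B*, 48, 1986.

Fligner, M. A. and Verducci, J. S. Multistage ranking models. *J. Amer. Statist. Assoc.*, 83, 1988.

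Gladkich, A. and Peled, R. On the cycle structure of Mallows permutations. *Ann. Probab.*, 46, 2018.

Gnedin, A. and Olshanski, G. $q$-exchangeability via quasi-invariance. *Ann. Probab.*, 38, 2010.

He, J., Müller, T., and Verstraaten, T. W. Cycles in Mallows random permutations. *Random Structures Algorithms*, 63, 2023.

Junior, V. V., Machado, F. P., and Zuluaga, M. Rumor processes on $\mathbb N$. *J. Appl. Probab.*, 48, 2011.

Mallows, C. L. Non-null ranking models. I. *Biometrika*, 44, 1957.

Meilă, M. and Bao, L. An exponential model for infinite rankings. *J. Mach. Learn. Res.*, 11, 2010.

Pitman, J. and Tang, W. Regenerative random permutations of integers. *Ann. Probab.*, 47, 2019.

Shepp, L. A. Symmetric random walk. *Trans. Amer. Math. Soc.*, 104, 1962.

Spitzer, F. *Principles of Random Walk*. Springer, second edition, 1976.

Tang, W. Mallows ranking models: maximum likelihood estimate and regeneration. In *International Conference on Machine Learning*, 2019. arXiv:1808.08507.

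Tóth, B. Improved lower bound on the thermodynamic pressure of the spin 1/2 Heisenberg ferromagnet. *Lett. Math. Phys.*, 28, 1993.

Zhong, C. Cycle structure of Mallows permutation model with the $L^1$ distance. arXiv:2312.15833, 2023.
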